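\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{example}{EXAMPLE}[section]
\newtheorem{remark}{REMARK}[section]
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill$\Box$\par\medskip}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bba}{\mathbf{a}}
\newcommand{\bbb}{\mathbf{b}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\bbH}{\mathbf{H}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\title{A lower bound for the continuation method for tensor complementarity problems}
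\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much the choice of starting point can help Han's continuation method for tensor complementarity problems. For each order $m\geq7$ and all large dimensions $n$, we construct a strictly semi-positive problem with a unique, nonsingular solution on which every continuation path that starts outside a set of codimension two has at least $\rho_mk^n$ turning points. Here $k=2\lfloor(m-3)/4\rfloor$ and $\rho_m>0$. The bound covers starting points arbitrarily close to the solution, and paths from the excluded points run into a singularity. The base $k$ cannot be raised above $m$. We also show that, for fixed $n\geq4$, the worst-case number of crossings of a hyperplane through the origin, from the best generic start, has order exactly $m^{n-2}$.
\end{abstract}

\section{Introduction}

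Write $\bR^n_+$ and $\bR^n_{++}$ for the nonnegative and the positive orthant, and $\bR^{[m,n]}$ for the space of real tensors of order $m$ and dimension $n$. For $\cA\in\bR^{[m,n]}$ and $\bq\in\bR^n$, put $\bbf(\bx)=\cA\bx^{m-1}+\bq$, where
$$
(\cA\bx^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^nA_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
$$
The tensor complementarity problem TCP($\cA,\bq$) asks for $\bx$ with
\begin{equation}\label{tcp}
\bx\geq\bzero,\qquad\bbf(\bx)\geq\bzero,\qquad\langle\bx,\bbf(\bx)\rangle=0.
\end{equation}
We are concerned with two classes of tensors.

\begin{definition}[\cite{SQ16,LLV18}]{\rm
A tensor $\cA\in\bR^{[m,n]}$ is\\
(a) strictly semi-positive if $\max_ix_i(\cA\bx^{m-1})_i>0$ for all nonzero $\bx\in\bR^n_+$;\\
(b) strong strictly semi-positive if $\max_i(x_i-y_i)(\cA\bx^{m-1}-\cA\by^{m-1})_i>0$ for all distinct $\bx,\by\in\bR^n_+$.
}\end{definition}

In case (a) the solution set of (\ref{tcp}) is nonempty and compact, and in case (b) it is a single point (\cite{SQ16,SY16,LLV18}).

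Han \cite{Han19} applied a homotopy of Kojima, Megiddo, and Mizuno \cite{KMM93} to (\ref{tcp}). For a strictly semi-positive tensor and a generic start, he proved that the trajectory is bounded and leads to the solution set. For a strong strictly semi-positive tensor and a generic interior start, he proved in addition that the homotopy parameter $t$ is monotone along the trajectory. His algorithm decreases $t$ at every step, so it relies on the second result. It needed five prediction steps in each of his experiments, including those with a tensor that is only strictly semi-positive but gives unique solutions. Another homotopy for TCPs was studied in \cite{DKDD22}, again with regard to existence and boundedness of the path.

This raises the question of whether the second result survives for strictly semi-positive tensors when the solution is unique and the start is well chosen. The method can be started anywhere in the orthant, with an arbitrary weight on each equation. In particular, it can be started next to the solution.

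Exponential lower bounds are known for related methods. Murty \cite{Murty78} gave one for Lemke's algorithm with a fixed covering vector. The examples of Morris \cite{Morris94} and of Savani and von Stengel \cite{SvS06} are hard for each of the finitely many initial labels of a complementary pivoting method. The work closest to ours is that of Goldberg, Papadimitriou, and Savani \cite{GPS13}, who obtained exponentially many reversals of $t$ for a fixed point homotopy and for the tracing procedure, with a prescribed start. Black \cite{Black24} constructed linear programs on which every shadow simplex path from a given vertex is exponentially long; see also \cite{BX26}. These bounds do not allow a start arbitrarily close to the solution. For the tracing procedure, Balthasar \cite{Bal10} showed that a free choice of start need not make every equilibrium of positive index reachable.

We will answer the question in the negative for every order $m\geq7$. Our example is a sparse strictly semi-positive TCP with a unique, nonsingular solution. Every path that starts outside a set of codimension two has exponentially many turning points and exponential length as $n\to\infty$, and every path that starts in this set meets a singular point. Upper bounds will show that the base of the exponential is optimal up to a factor that tends to $2$ as $m\to\infty$. They will also show that our count of hyperplane crossings has the optimal order in $m$ for each fixed $n\geq4$.

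The example confines the path to a thin winding tube, an idea familiar from \cite{HPV89,GPS13}, and obtains the tube by the standard device of iterating a folding polynomial. What is new is a pair of equations that forces the path through the tube whatever the starting point and the weights are.

Section 2 contains the example and the lower bound. Section 3 contains the upper bounds and a comparison with strong strictly semi-positive tensors. Section 4 lists what remains open.

\section{A lower bound}

A {\it start} is a pair $(\bba,\bbb)\in\bR^n_+\times\bR^n_{++}$. With $X={\rm diag}(\bx)$, the homotopy system of \cite{Han19} is
\begin{equation}\label{hom}
\bbH(\bx,\by,t)=\left[\begin{array}{c}X\by-t\bba\\ \by-(1-t)\bbf(\bx)-t\bbb\end{array}\right]=\bzero,\qquad(\bx,\by)\geq\bzero.
\end{equation}
At $t=1$ its only solution is $(\bx^0,\bbb)$, where $x^0_i=a_i/b_i$.

\begin{definition}{\rm
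A {\it path} is a continuous family $(\bx(\tau),\by(\tau),t(\tau))$, $0\leq\tau<1$, of solutions of (\ref{hom}) such that $t(0)=1$, $0<t(\tau)<1$ for $\tau>0$, and $t(\tau)\to0$ as $\tau\to1$. We refer to $\tau$ as time. The {\it number of turning points} of a path is the least number of points, possibly infinite, that cut $[0,1)$ into intervals on which $t$ is monotone.
}\end{definition}

\begin{theorem}[\cite{KMM93,Han19}]\label{known}
Let $\cA$ be strictly semi-positive, $\bq\in\bR^n$, and $\bba\in\bR^n_+$. For almost every $\bbb\in\bR^n_{++}$, the trajectory of (\ref{hom}) that leaves $(\bx^0,\bbb,1)$ is a bounded injective path. If $\cA$ is strong strictly semi-positive and $\bba>\bzero$, then for almost every $\bbb$ it has no turning points.
\end{theorem}

Put $\mu=t/(1-t)$ and $c_i(\xi)=a_i/\xi-b_i$ for $\xi>0$. The function $c_i$ is nonincreasing and has the sign of $x_i^0-\xi$. Eliminating $y_i$ from (\ref{hom}) gives
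\begin{equation}\label{row}
f_i(\bx)=\mu\,c_i(x_i)\qquad\mbox{if }x_i>0\mbox{ and }t<1.
\end{equation}
Since we will treat nongeneric starts as well, we need the following form of Han's boundedness result.

\begin{lemma}\label{bounded}
Let $\cA$ be strictly semi-positive. The vectors $\bx$ that solve (\ref{hom}) for some $\by$ and some $t\in[0,1]$ are bounded, uniformly for $\bx^0$ in a bounded set. If (\ref{tcp}) has a unique solution $\bx_*$, then $\bx(\tau)\to\bx_*$ along every path.
\end{lemma}
\bp
Suppose that $\|\bx\|\to\infty$ along a sequence of solutions, and pass to a subsequence on which $\bx/\|\bx\|\to\bar\bx$. If $\bar x_i>0$, then eventually $x_i>x_i^0$, so $t<1$ and $f_i(\bx)\leq0$ by (\ref{row}). Hence $(\cA\bar\bx^{m-1})_i\leq0$ whenever $\bar x_i>0$, a contradiction. The last assertion follows because limit points as $t\to0$ solve (\ref{tcp}).
\ep

Let $m\geq7$ and $d=m-1$. We specify $\cA$ through the forms $F_i(\bx)=(\cA\bx^{m-1})_i$ of degree $d$, using one tensor entry for each monomial. Fix $\theta>1$ and an integer $N\geq2$ with $\theta(2N-3)>2N-1$. Given a form $E(\bx)$ of degree $d-2$, define
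\begin{equation}\label{block}
\begin{split}
F_1&=x_1x_2^{d-3}\big(x_2-N(x_1-x_2)\big)^2+x_1^{d-2}(x_1-x_2)^2,\\
F_2&=-F_1-(x_1-x_2)W,\qquad W=x_1^{d-1}+x_2^{d-1}-x_1E(\bx),\\
\bq&=[-1,1,0,\ldots,0]^T.
\end{split}
\end{equation}
Thus $f_1+f_2=-(x_1-x_2)W$. The other forms are subject to the following condition.

\medskip\noindent{\bf Condition 1.}\\
(a) $E\geq0$ on $\bR^n_+$.\\
(b) If $j\geq3$ and $x_j$ is the first nonzero coordinate of $\bx\in\bR^n_+$, then $F_j(\bx)>0$.\\
(c) For each $x_1>0$ and $x_2\geq0$, the system $x_j\geq0$, $F_j\geq0$, $x_jF_j=0$ $(3\leq j\leq n)$ has exactly one solution, and $W>0$ there.

\begin{lemma}\label{unique}
Under Condition 1, $\cA$ is strictly semi-positive and (\ref{tcp}) has a unique solution $\bx_*$. Its first two coordinates equal $1$, and $W(\bx_*)>0$.
\end{lemma}
\bp
Let $\bx\geq\bzero$. If $x_1>0$, then $F_1>0$. If $x_1=0<x_2$, then $F_2=x_2^d>0$. Together with (b), this gives strict semi-positivity. At a solution $F_1\geq1$, so $x_1>0$ and $f_1=0$. Then $W>0$ by (c), and $0\leq f_2=(x_2-x_1)W$ gives $x_2\geq x_1>0$. Hence $f_2=0$, $x_1=x_2$, and $x_1^d=F_1=1$. Conversely, $f_1=f_2=0$ when $x_1=x_2=1$, and (c) determines the other coordinates.
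\ep

We extend each path by $\bx(1)=\bx_*$. Where $x_2>0$, we use the variables
$$
s=x_2,\qquad p=x_1/x_2-1,\qquad G=E(\bx)/s^{d-2}\geq0.
$$
Then
\begin{equation}\label{polar}
\begin{split}
f_1&=s^dA(p)-1,\\
f_2&=1-s^dB_0(p)+s^dp(1+p)G,\\
f_1+\theta f_2&=(\theta-1)\big(1-s^dB_1(p)\big)+\theta s^dp(1+p)G,
\end{split}
\end{equation}
where
\begin{gather*}
A=(1+p)(1-Np)^2+(1+p)^{d-2}p^2,\\
B_0=A+p\big(1+(1+p)^{d-1}\big),\qquad B_1=(\theta B_0-A)/(\theta-1).
\end{gather*}
These three polynomials equal $1$ at $p=0$. Moreover, $A'(0)=1-2N$ and $B_0'(0)=3-2N<0$, so $B_1'(0)<0$ by the choice of $N$. Fix $p_0\in(0,1/2]$, the reciprocal of an integer, such that on $[-p_0,p_0]$ both $B_0$ and $B_1$ are strictly decreasing, and
\begin{equation}\label{p0}
\theta^{-2d}<A<\theta^{2d},\qquad\theta^{-2d}<\frac{\theta A-1}{\theta-1}<\theta^{2d}.
\end{equation}

The next lemma is the main step. It says that the path must sweep a fixed range of $p$, however close to $\bx_*$ it starts, and that $G$ stays bounded during the sweep. Put $\nu=\mu(a_1+a_2+b_1+b_2)$.

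\begin{lemma}\label{trap}
For each $\delta\in(0,p_0)$ there is $C\geq1$, depending only on $m,\theta,N,p_0,\delta$, with the following property. Suppose that Condition 1 holds and $(a_1,a_2)\neq(b_1,b_2)$. Then for every path there are a sign $\sigma=\pm1$ and a closed interval $I\subset(0,1)$ such that\\
(a) $\sigma p$ maps $I$ onto $[\delta,p_0]$;\\
(b) $\theta^{-2}\leq s\leq\theta^2$, $G\leq C$, and $\nu\leq C$ on $I$;\\
(c) $|G(\tau)-G(\tau')|\leq C\big(|p(\tau)-p(\tau')|+|\nu(\tau)-\nu(\tau')|\big)$ for $\tau,\tau'\in I$.
\end{lemma}
\bp
Consider a point of $\bR^n_+$ with $s>0$ and $0<\sigma p\leq p_0$, where $\sigma=\pm1$. If $\sigma f_2<0$ or $\sigma(f_1+\theta f_2)<0$, then (\ref{polar}) gives, for $i=0$ or $i=1$ respectively,
\begin{equation}\label{key}
0\leq|p|(1+p)G<\sigma\big(B_i(p)-s^{-d}\big),\qquad
\sigma(1-s^{-d})>\sigma\big(1-B_i(p)\big)>0.
\end{equation}
In particular, $\sigma(s-1)>0$. Let
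$$
U=\{\bx\in\bR^n_+:\ s>0,\ 0<\sigma p<p_0,\ \sigma(s-1)>0\},\qquad\gamma(\kappa)=c_1(1)+\kappa c_2(1).
$$
We first choose $\sigma$ and $\tau_2\in(0,1]$ so that $p(\tau_2)=0$ and the path lies in $U$ just before $\tau_2$.

{\it Case 1: $\gamma$ has no zero in $[1,\theta]$.} Choose $\sigma$ so that $\sigma\gamma<0$ on $[1,\theta]$, and let $\tau_2=1$. For $\tau$ near $1$, both $x_1$ and $x_2$ are near $1$, so (\ref{row}) gives $\sigma(f_1+f_2)<0$ and $\sigma(f_1+\theta f_2)<0$. Since $W(\bx_*)>0$, the first inequality gives $\sigma p>0$. The second then gives $\bx\in U$ by (\ref{key}).

{\it Case 2: $\gamma$ has a zero in $[1,\theta]$.} The numbers $c_1(1)$ and $c_2(1)$ are not both zero, so they have strictly opposite signs. Let $\sigma$ be the sign of $c_1(1)$. Then $\sigma(x_1^0-1)>0>\sigma(x_2^0-1)$. Let $\tau_2$ be the first time at which $x_1=x_2$, so that $\sigma(x_1-x_2)>0$ before $\tau_2$. One of $a_1,a_2$ is positive, and therefore $s(\tau_2)>0$. If $\tau_2<1$, then $f_1+f_2=0$ gives $c_1(s)+c_2(s)=0$ at $\tau_2$. If $\tau_2=1$, then $s(\tau_2)=1$. Either way $s(\tau_2)$ lies strictly between $x_1^0$ and $x_2^0$. Hence $\sigma f_2=\mu\sigma c_2(s)<0$ just before $\tau_2$, and $\bx\in U$ there by (\ref{key}).

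In both cases there is $\kappa\in[1,\theta]$ with
\begin{equation}\label{kappa}
\sigma\gamma(\kappa)\leq0.
\end{equation}
Let $(\tau_1,\tau_2)$ be the largest open interval ending at $\tau_2$ on which $\bx\in U$. We claim that $\theta^{-2}<s<\theta^2$ on it. If $\sigma=1$, then $s>1$. Were $s\geq\theta^2$, (\ref{polar}) and (\ref{p0}) would give
$$
f_1>0,\qquad\theta f_1+f_2\geq s^d(\theta A-1)-(\theta-1)>0.
$$
Here $c_1(x_1)\leq c_1(\theta^2)\leq\theta^{-2}c_1(1)$ and $c_2(s)\leq c_2(1)$. Thus $\gamma(0)>0$ and $\gamma(\theta)>0$, which contradicts (\ref{kappa}) because $\gamma$ is affine. If $\sigma=-1$, then $s<1$. Were $s\leq\theta^{-2}$, we would have
$$
f_1<0,\qquad\theta f_1+f_2\leq s^d(\theta A-1)-(\theta-1)<0.
$$
Now $c_1(x_1)\geq c_1(1)$ and $c_2(s)\geq c_2(\theta^{-2})\geq\theta^2c_2(1)$. Thus $\gamma(0)<0$ and $\gamma(\theta)<0$, which again contradicts (\ref{kappa}). The claim follows.

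On $[\tau_1,\tau_2)$ we therefore have $x_1,x_2>0$ and $\sigma(x_1-1)\geq\sigma(x_2-1)\geq0$, so $\sigma c_i(x_i)\leq\sigma c_i(1)$ for $i=1,2$. Writing $c_i$ for $c_i(x_i)$, we obtain on this interval
$$
\sigma(c_1+c_2)<0\ \mbox{ and }\ \sigma(c_1+\theta c_2)<0\ \mbox{ in Case 1},\qquad\sigma c_2<0\ \mbox{ in Case 2}.
$$
Since $c_i(x_i^0)=0$ when $x_i^0>0$, it follows that $\tau_1>0$. By (\ref{row}), the same inequalities hold with $f_i$ in place of $c_i$. We have $p(\tau_1)\neq0$, because $f_1+f_2\neq0$ in Case 1 and by the choice of $\tau_2$ in Case 2. So (\ref{key}) holds on $[\tau_1,\tau_2)$, and in particular $s(\tau_1)\neq1$. By maximality, $\sigma p(\tau_1)=p_0$. As $p(\tau_2)=0$, some closed interval $I\subset[\tau_1,\tau_2)$ satisfies (a).

In the rest of the proof, all bounds depend only on $m,\theta,N,p_0,\delta$. By (\ref{key}), on $I$ the function $G$ is bounded and $\sigma(s-1)$ has a positive lower bound. Hence $f_1$ and $f_2$ are bounded. From (\ref{row}) and (\ref{kappa}),
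$$
-\sigma(f_1+\kappa f_2)\geq\mu a_1\,\sigma(1-1/x_1)+\kappa\mu a_2\,\sigma(1-1/s)\geq\mu(a_1+a_2)\,\sigma(1-1/s).
$$
This bounds $\mu a_i$, and then $\mu b_i=\mu a_i/x_i-f_i$, for $i=1,2$. So (b) holds.

For (c), write $\mu a_i=\nu\hat a_i$ and $\mu b_i=\nu\hat b_i$ with constants $\hat a_i,\hat b_i\in[0,1]$. The first equation of (\ref{row}) reads
$$
s^dA(p)-1-\frac{\nu\hat a_1}{s(1+p)}+\nu\hat b_1=0.
$$
On the box of values $(s,p,\nu)$ allowed by (a) and (b), the left side has bounded partial derivatives, and its derivative in $s$ has a positive lower bound. Hence the estimate in (c) holds with $s$ in place of $G$. The second equation of (\ref{row}) reads
$$
p(1+p)G=B_0(p)+s^{-d}\big(\nu\hat a_2/s-\nu\hat b_2-1\big).
$$
It expresses $G$ as a Lipschitz function on the same box, and (c) follows.
\ep

The constant $C$ does not depend on $E$. We can therefore put a large multiple of a sum of squares into $E$, and the lemma will force each square to be small on $I$.

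\begin{example}\label{ex}{\rm
Let $m\geq7$, $n\geq4$, $h=\lfloor(m-3)/4\rfloor$, and $k=2h$. Then $d\geq2k+2\geq k+4$. Put
$$
P(\zeta)=\prod_{i=1}^h(\zeta-2i-1),\qquad\Psi(\zeta)=1+M^kP(\zeta)^2.
$$
We choose the following constants in order. All of them depend only on $m$.
\begin{enumerate}
\item The integer $M\geq k+3$ is so large that
\begin{equation}\label{expand}
|\Psi'(\zeta)|\geq2k(k+2)^{k-1}\quad\mbox{whenever}\quad3\leq\Psi(\zeta)\leq(k+2)^k+1.
\end{equation}
This is possible because such $\zeta$ approach the simple roots of $P$ as $M\to\infty$, while $|\Psi'(\zeta)|\geq2M^h|P'(\zeta)|$.
\item The positive integer $\Lambda$ bounds $(M\zeta-\Psi(\zeta)^{1/k})^2$ for $\zeta\geq0$. It exists because $P^2$ is monic of degree $k$.
\item The number $\theta>1$ is such that $\Psi<3$ on $[3\theta^{-3},3\theta^3]$. This interval lies in $(2,4)$, so $\theta^3<4/3$. With this $\theta$, fix $N$ and $p_0$ as above, and put $L=h/p_0$.
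\item The number $\delta\in(0,1/L)$ satisfies $|\Psi(h+2\pm L\delta)-\Psi(h+2)|\leq1$.
\item With $C$ from Lemma \ref{trap}, put $\eps=1/(16C\Lambda)$, and take an integer $R\geq C/\eps^2$.
\end{enumerate}
Let $\zeta_2=h+2+Lp$, and $\zeta_j=x_j/x_2$ for $j\geq3$. For $3\leq j\leq n$, the expression
$$
e_j=x_j^k-x_2^k\,\Psi(\zeta_{j-1})
$$
is a form of degree $k$ in $x_1,\ldots,x_j$. We complete (\ref{block}) by
\begin{align*}
E&=\Lambda^{-1}x_2^{d-4}(Mx_{n-1}-x_n)^2+R\,x_2^{d-2k-2}\sum_{j=3}^ne_j^2,\\
F_j&=e_j\omega_j,\qquad\omega_j=x_1^{d-k}+x_j^{d-k}+Kx_2^{d-k-4}(x_n-2x_2)^2(x_n-4x_2)^2\qquad(3\leq j\leq n).
\end{align*}
Here $K$ is the least integer above $K_0\sqrt n$, where $K_0$ depends only on $m$ and is fixed in Step 3 below. For fixed $m$, the tensor $\Lambda\cA$ has $O(n)$ nonzero entries, and they are integers of size $O(n)$.
}\end{example}

\begin{theorem}\label{main}
Let $m\geq7$, $n\geq4$, and $k=2\lfloor(m-3)/4\rfloor$. The tensor of Example \ref{ex} is strictly semi-positive, the TCP has a unique solution $\bx_*$, this solution is positive, and the Jacobian matrix of $\bbf$ at $\bx_*$ is nonsingular. For every start with $(a_1,a_2)\neq(b_1,b_2)$ and every path from it, the following hold.\\
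(a) The form $x_n-3x_2$ changes sign at least $k^{n-2}/2$ times, and the curve $\bx(\tau)$ has length at least $k^{n-2}/5$.\\
(b) If $n\geq n_m$, the path has at least $\rho_mk^n$ turning points. The constants $n_m$ and $\rho_m>0$ depend only on $m$.
\end{theorem}
\bp
Condition 1(a) is clear. If $x_j$ is the first nonzero coordinate and $j\geq3$, then $F_j\geq x_j^d$, which gives 1(b). If $x_1>0$, then $\omega_j>0$ on the orthant. The form $x_j^k-e_j$ is nonnegative and involves only $x_1,\ldots,x_{j-1}$. So the system in 1(c) has exactly one solution, given by $e_3=\cdots=e_n=0$. There $E\leq x_2^{d-2}$ by the choice of $\Lambda$, and hence $W\geq x_1^{d-1}+x_2^{d-1}-x_1x_2^{d-2}>0$. Thus Lemma \ref{unique} applies, and $\bx_*>\bzero$ because $\Psi\geq1$.

At $\bx_*$, the gradients of $f_1$ and $f_1+f_2$ are $[1-2N,\,d+2N-1,\,0,\ldots,0]$ and $W[-1,1,0,\ldots,0]$. For $j\geq3$ the gradient of $f_j$ is $\omega_j\nabla e_j$. The Jacobian matrix is therefore block triangular, with determinant $dW\prod_{j\geq3}k\omega_jx_j^{k-1}>0$.

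Now fix a path, and take $I$ and $\sigma$ from Lemma \ref{trap}. We have
\begin{equation}\label{G}
G=\Lambda^{-1}(M\zeta_{n-1}-\zeta_n)^2+R\sum_{j=3}^n\big(\zeta_j^k-\Psi(\zeta_{j-1})\big)^2.
\end{equation}
Since $G\leq C$ on $I$, it follows that
\begin{equation}\label{track}
|\zeta_j^k-\Psi(\zeta_{j-1})|\leq\eps<1\quad\mbox{on }I,\qquad3\leq j\leq n.
\end{equation}

{\it Step 1: nested intervals.} Suppose that $\zeta_{j-1}$ maps a subinterval of $I$ onto $[i,i+1]$, where $i\in\{2,\ldots,k+1\}$. At the odd endpoint $\Psi=1$, and at the even endpoint $\Psi\geq(k+2)^k+3$. By (\ref{track}), $\zeta_j<2$ at the former and $\zeta_j>k+2$ at the latter. Hence $\zeta_j$ maps a smaller closed interval onto $[2,k+2]$, and $i<\zeta_{j-1}<i+1$ on that interval. We say that it has {\it level} $j$ and {\it type} $i$. By the choice of $\delta$, the argument still works if an endpoint equal to $h+2$ is moved inward by $L\delta$.

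On $I$, the variable $\zeta_2$ takes all values between $h+2+\sigma L\delta$ and $h+2+\sigma h$. This yields $h$ disjoint intervals of level $3$. Inside each interval of level $j<n$ we then select $k$ disjoint intervals of level $j+1$, one of each type. In all there are $hk^{j-3}$ intervals of level $j$.

On each of the $k^{n-2}/2$ intervals of level $n$, the form $x_n-3x_2=s(\zeta_n-3)$ takes a value below $-3/4$ and a value above $3/4$. Each such interval contributes at least $3/(2\sqrt{10})>2/5$ to the length. This proves (a).

On an interval of level $n$ we have, for $3\leq j\leq n$,
\begin{equation}\label{range}
2\leq\zeta_j\leq k+2,\qquad1\leq x_j\leq2(k+2),\qquad3\leq\Psi(\zeta_{j-1})\leq(k+2)^k+1.
\end{equation}
Let $\osc$ denote the maximum minus the minimum over this interval. The mean value theorem, (\ref{expand}), and (\ref{track}) give $\osc\zeta_{j-1}\leq\frac12\osc\zeta_j+\eps$. From now on let $n\geq5$ be so large that $k2^{2-n}\leq2\eps$. Then
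\begin{equation}\label{osc}
\osc p\leq\osc\zeta_2\leq k2^{2-n}+2\eps\leq4\eps.
\end{equation}

{\it Step 2: times at which $\mu$ is small.} Choose $l\geq3$ with $w:=a_l+b_l=\max_{j\geq3}(a_j+b_j)$. Consider a time, in an interval of level $n$, at which $\zeta_n\in\{2,4\}$. The term containing $K$ vanishes there, so (\ref{track}) and (\ref{range}) give $\mu|c_l(x_l)|=|F_l|\leq C_1$, where $C_1$ depends only on $m$. Suppose that in addition
\begin{equation}\label{far}
x_l\leq3/\theta\ \mbox{ if }a_l\geq3b_l,\qquad x_l\geq3\theta\ \mbox{ if }a_l<3b_l.
\end{equation}
In the first case $c_l(x_l)\geq(\theta-1)a_l/3$, and in the second $-c_l(x_l)\geq(1-1/\theta)b_l$. In both cases $|c_l(x_l)|\geq(1-1/\theta)w/4$, so
\begin{equation}\label{good}
\mu w\leq C_2:=4C_1/(1-1/\theta).
\end{equation}

Call a time {\it good} if (\ref{good}) holds, and call an interval of level $n-1$ a {\it block}. We claim that at least $hk^{n-5}$ blocks contain a good time. If $l=n$, then (\ref{far}) holds for the appropriate one of $\zeta_n=2$ and $\zeta_n=4$, so every block contains a good time. Let $l<n$. By (\ref{range}), $\zeta_l\notin[3\theta^{-3},3\theta^3]$ on every interval of level $n$. Recall that $\theta^{-2}\leq s\leq\theta^2$. Thus $x_l\leq3/\theta$ on such an interval if the interval of level $l+1$ containing it has type $2$, and $x_l\geq3\theta$ if it has type $3$. Consequently at least a fraction $1/k$ of the $hk^{n-4}$ blocks contain a good time, as claimed.

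{\it Step 3: $\nu$ varies by at least $4\eps$ on a block in which all times are good.} In such a block, take the interval of level $n$ and type $2$. Choose times $\tau,\tau'$ in it with $\zeta_n(\tau)=2$ and $\zeta_n(\tau')=3$. By (\ref{track}), $\Psi(\zeta_{n-1})$ is larger at $\tau'$ than at $\tau$. As $\Psi$ decreases on $[2,3]$, we get $\zeta_{n-1}(\tau')<\zeta_{n-1}(\tau)$. Therefore $g=M\zeta_{n-1}-\zeta_n$ satisfies $g(\tau)\geq g(\tau')+1$ and $g(\tau')>0$, so that $g(\tau)^2-g(\tau')^2\geq1$.

At $\tau'$ we have $\omega_j\geq Ks^{d-k}$ and $|F_j|=\mu|c_j(x_j)|\leq\mu w\leq C_2$ for all $j\geq3$. Hence
$$
|\zeta_j^k-\Psi(\zeta_{j-1})|\leq\theta^{2d}C_2/K\quad\mbox{at }\tau'.
$$
We now fix $K_0=\theta^{2d}C_2\sqrt{2\Lambda R}$, which is legitimate because $C_2$ does not depend on $K$. The second term of (\ref{G}) is then at most $1/(2\Lambda)$ at $\tau'$, so $G(\tau)-G(\tau')\geq1/(2\Lambda)=8C\eps$. Lemma \ref{trap}(c) and (\ref{osc}) give $|\nu(\tau)-\nu(\tau')|\geq4\eps$.

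{\it Step 4: counting.} Mark the blocks that contain a good time. Consider an interval on which $t$ is monotone; then so are $\mu$ and $\nu$. Among the marked blocks inside it, discard the one nearest to the end at which $\mu$ is largest. All times in the others are good. Since $0\leq\nu\leq C$ on $I$, Step 3 shows that there are at most $C/(4\eps)$ of these others.

Suppose that $r$ points cut $[0,1)$ into intervals on which $t$ is monotone. At most $r$ blocks contain a cut point, and so
$$
hk^{n-5}\leq r+(r+1)\big(1+C/(4\eps)\big).
$$
Since $C$ and $\eps$ depend only on $m$, this proves (b).
\ep

\begin{remark}\label{excluded}{\rm
Some starts must be excluded, because $\bx^0=\bx_*$ admits a path with constant $\bx$. However, every path from an excluded start contains a point at which the full Jacobian matrix of $\bbH$ has rank less than $2n$. Indeed, let $a_i=b_i$ for $i=1,2$. The two equations $(1-t)f_i-tc_i(x_i)=0$ hold identically on $\{x_1=x_2=1\}$. There their derivatives in $x_3,\ldots,x_n,t$ vanish, and their derivatives in $x_1,x_2$ form the matrix
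$$
t\begin{bmatrix}a_1&0\\0&a_2\end{bmatrix}+(1-t)\begin{bmatrix}1-2N&d+2N-1\\2N-3+G&-d-(2N-3+G)\end{bmatrix}.
$$
By the Implicit Function Theorem, the path stays in $\{x_1=x_2=1\}$ as long as this matrix is nonsingular. Its determinant is positive at $t=1$ and negative at the value of $t\in(0,1)$ at which the upper left entry is zero. So it vanishes somewhere on the path, and the two gradients are dependent there.
}\end{remark}

\begin{remark}{\rm
Suppose that a polygon, suitably parametrized, stays within distance $1/5$ of $\bx(\tau)$ for a path as in Theorem \ref{main}. Since $\sqrt{10}/5<3/4$, it inherits the sign changes found in Step 1 and has at least $k^{n-2}/2$ edges. This bounds the number of steps of any predictor-corrector method that follows the path to this accuracy, even if the method can pass turning points.

The experiments in \cite{Han19} use $\bba=\bbb=\bone:=[1,\ldots,1]^T$. To cover this start, replace $\bq$ by $2^d\bq$. Rescaling $\bx$ by $2$ shows that the theorem then holds for all starts with $(a_1,a_2)\neq2(b_1,b_2)$.
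}\end{remark}

\section{Upper bounds}

We now show that the bounds of Theorem \ref{main} cannot be increased much. We use B\'ezout's theorem, as is usual for central paths (see \cite{DMS05}), in the following form: the degrees of the irreducible components of an intersection of complex varieties add up to at most the product of the degrees of the varieties (\cite[Section 12.3]{Fulton}).

\begin{theorem}\label{upper}
Let $m\geq3$, let $\cA\in\bR^{[m,n]}$ be strictly semi-positive, and let $\bq\in\bR^n$.\\
(a) If $\bba>\bzero$, then for almost every $\bbb$ the trajectory has at most $n(m-1)m^n$ turning points, and each nonconstant coordinate $x_i$ takes each value at most $m^n$ times for $\tau>0$.\\
(b) If $\bba=\bzero$, then for almost every $\bbb$ each linear form in $\bx$ changes sign at most $m^n/(m-1)^2$ times along the trajectory.
\end{theorem}
\bp
(a) For $\tau>0$ the trajectory has $\bx>\bzero$ and satisfies the equations
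$$
\Phi_i(\bx,\mu):=x_if_i(\bx)+\mu(b_ix_i-a_i)=0,\qquad1\leq i\leq n,
$$
of degree at most $m$. They can be written as $b_i=a_i/x_i-f_i(\bx)/\mu$. By Sard's theorem, for almost every $\bbb$ their Jacobian matrix has rank $n$ along the trajectory. Each point of the trajectory then lies on exactly one component of the complex zero set, and this component is a curve. By connectedness it is always the same curve $\Gamma$, and $\deg\Gamma\leq m^n$. This gives the second assertion. The polynomial $\det D_\bx\Phi$ has degree at most $n(m-1)$ and is nonzero on the trajectory for small $\tau$. So it has at most $n(m-1)m^n$ zeros on $\Gamma$. Between them $\mu$ is a local parameter of the injective trajectory, and $t$ is monotone.

(b) The vector $\bx=\bzero$ solves (\ref{hom}) exactly when $(1-t)\bq+t\bbb\geq\bzero$, that is, for $t$ in an interval $[t_0,1]$. For these $t$ it is the only solution, by strict semi-positivity. Since the trajectory is injective, it cannot return to $\bx=\bzero$ after leaving it.

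A point of the trajectory with support $S\neq\emptyset$ satisfies $f_i(\bx)+\mu b_i=0$ for $i\in S$. For almost every $\bbb$, these equations have full rank at all their solutions with support $S$ and $\mu>0$. They therefore define a smooth curve $Z_S$. A small perturbation of a linear form $\ell$ preserves any finite number of sign changes. As $\bx\neq\bzero$ on $Z_S$, the parametric Sard theorem lets us assume that $\ell$ has only simple zeros on every $Z_S$, and none if $|S|=1$.

Let $|S|\geq2$, and use one equation to eliminate $\mu$. The zeros of $\ell$ on $Z_S$ become nonsingular solutions of a system consisting of $\ell=0$ and $|S|-1$ equations, each of which sets a form of degree $d=m-1$ equal to a constant. There are at most $d^{|S|-1}$ nonsingular complex solutions. Multiplication by $d$th roots of unity permutes them, and distinct positive solutions have disjoint orbits of size $d$. So at most $d^{|S|-2}$ are positive. Summing over $S$ gives at most $(1+d)^n/d^2$ zeros.
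\ep

Let $\chi(m,n)$ be the largest integer for which some strictly semi-positive TCP of order $m$ and dimension $n$ has the following property: for every $\bba\geq\bzero$ and almost every $\bbb$, some linear form in $\bx$ changes sign at least $\chi(m,n)$ times along the trajectory. Theorems \ref{main}(a) and \ref{upper}(b) determine its order.

\begin{corollary}
For $m\geq7$ and $n\geq4$,
$$
\frac12\left(2\left\lfloor\frac{m-3}{4}\right\rfloor\right)^{n-2}\leq\chi(m,n)\leq\frac{m^n}{(m-1)^2}.
$$
In particular, $\chi(m,n)=\Theta(m^{n-2})$ as $m\to\infty$ for each fixed $n\geq4$.
\end{corollary}

Theorem \ref{known} shows that Theorem \ref{main}(b) has no analogue for strong strictly semi-positive tensors. The lower bound on the length has none either.

\begin{theorem}\label{warm}
Let $m\geq3$, let $\cA$ be strong strictly semi-positive, let $\bx_*$ solve (\ref{tcp}), and let $\eta>0$. Suppose that $(\bba,\bbb)$ is sufficiently close to $(\bx_*,\bone)$, that $\bba>\bzero$, and that $\bbb$ is outside the null set of Theorem \ref{upper}(a). Then the curve $\bx(\tau)$ of the trajectory has length less than $\eta$.
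\end{theorem}
\bp
For $(\bba,\bbb)=(\bx_*,\bone)$, every solution of (\ref{hom}) has $\bx=\bx_*$. This is clear for $t=0$ and $t=1$. Let $0<t<1$. If $x_i>0$, then (\ref{row}) gives $(x_i-x_{*i})f_i(\bx)\leq0$. If $x_i=0$, then $x_{*i}=a_i=0$, and the same inequality holds. Also $(x_i-x_{*i})f_i(\bx_*)=x_if_i(\bx_*)\geq0$. Subtracting and using strong strict semi-positivity gives $\bx=\bx_*$.

By Lemma \ref{bounded} and compactness, $\sup_\tau\|\bx(\tau)-\bx_*\|_\infty\to0$ as $(\bba,\bbb)\to(\bx_*,\bone)$. By Theorem \ref{upper}(a), the total variation of each $x_i$ is at most $2m^n$ times this supremum.
\ep

\section{Concluding Remarks}

For a strong strictly semi-positive tensor, generic interior trajectories have no turning points, and a good start makes the curve $\bx(\tau)$ as short as we wish. For strictly semi-positive tensors of order $m\geq7$, the number of turning points and the length can both be exponential in $n$ from every start that avoids a singularity, even if the solution is unique and nonsingular. This is a limitation of the homotopy (\ref{hom}). It is not a lower bound for all algorithms, since Example \ref{ex} can be solved by substitution.

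Two questions remain. The orders $m\leq6$ are not covered, because $F_2$ contains the squares of the forms $e_j$ multiplied by two linear factors. In addition, we have located the best base for the number of turning points only between $2\lfloor(m-3)/4\rfloor$ and $m$. The factor of about two comes from the same squares.

\end{document}
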